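# The Dimension Dependence of Private Linear Prediction with Exact Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain and Thakurta (2014) showed that a differentially private learner can have dimension independent risk if it may output any linear predictor. We determine how far such bounds can be improved when the labels are exact. Consider $n$ examples in $\mathbb R^p$, with features and target in the unit ball, and $(\epsilon,\delta)$-privacy with $\epsilon\le1$, $n\epsilon\ge1000$ and $0<\delta\le1/n^2$. For every even convex loss $\phi$ of the residual that satisfies mild normalization and growth conditions, the minimax risk of private *linear* predictors is
$$\frac1{n\epsilon}\,\min_{0<r\le1}\Big\{\frac1r+\min(p,n\epsilon)\,\phi(r)\Big\},$$
up to a factor $O(\log(1/\delta))$ and constants depending on $\phi$. For the loss $|t|^q$ this is $\min(p,n\epsilon)^{1/(q+1)}/(n\epsilon)$. Thus noiseless least squares has a cube-root dependence on the dimension. Its best dimension independent rate is $(n\epsilon)^{-2/3}$, against $1/n$ without privacy.

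For the squared loss we also determine the minimax risk at every level of label noise, up to the same factor. Objective perturbation of a rescaled log-cosh loss attains it. Gaussian output perturbation with a fixed noise scale is polynomially worse on exact labels, even when $p=1$.

## 1. Introduction

A private learner for a generalized linear model (GLM) can add a very long Gaussian vector to its parameter and still predict well, because each prediction sees only one direction of the noise. Jain & Thakurta (2014) used this to prove excess risk bounds of order $1/\sqrt n$, with no dependence on $p$, for output and objective perturbation. Later work found the optimal worst-case rates (Song et al., 2021; Arora et al., 2022).

Non-private learning has a second, stronger guarantee that is also free of the dimension. If some unit vector has squared error at most $\nu$, then a linear predictor with error $O(\nu+1/n)$ can be learned (Srebro et al., 2010). The known private lower bound of $(n\epsilon)^{-2/3}$ for the squared loss uses very noisy labels, so it does not exclude a private analogue. This raises the following question: *How much do the risk bounds for private linear predictors improve when the labels are exact or nearly so, and does the improvement survive in high dimensions?*

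We show that one trade-off governs the answer. A private linear predictor that fits a group of $k$ rare points must carry noise of scale about $1/k$ in typical directions. It cannot keep that noise away from other rare points, and there can be about $\min(p,n\epsilon)$ of those. We also give algorithms that attain this trade-off.

**Contributions:** Write $N=n\epsilon$ and $m=\min(p,N)$. All statements concern linear predictors of unrestricted norm, under the assumptions of Section 3. Minimax rates are stated up to a factor $O(\log(1/\delta))$.

1. We determine the minimax risk with exact labels for every admissible convex loss (Theorems 1 and 5). The exponent of the dimension is set by how flat the loss is at zero.

| Loss of the residual | Minimax risk |
|---|---|
| absolute | $m^{1/2}/N$ |
| squared, Huber, log-cosh | $m^{1/3}/N$ |
| $q$-th power, fixed $q\ge1$ | $m^{1/(q+1)}/N$ |
| $\gamma$-insensitive, fixed $0<\gamma<1/4$ | $1/N$ |

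2. For the squared loss and a known noise bound $\nu\in[0,1]$, the minimax risk is
$$\nu+N^{-2/3}\min\{1,\ p(\nu+1/N)\}^{1/3}$$
(Theorems 2 and 4). In particular, once $p\ge N$, removing the label noise does not reduce the second term at all.

3. Jain & Thakurta (2014) observed that objective perturbation did much better than output perturbation in experiments, and asked whether their analysis of it was tight. We prove a polynomial separation for noiseless least squares in fixed dimension. Objective perturbation of a surrogate loss has risk $O(\log(1/\delta)/N)$. Adding Gaussian noise of a fixed scale to *any* deterministic estimator, in a way that is private, has worst-case risk $\Omega(N^{-2/3})$ (Theorem 3).

## 2. Related Works

Output and objective perturbation for risk minimization are due to Chaudhuri et al. (2011). Kifer et al. (2012) analyzed Gaussian objective perturbation, and Redberg et al. (2023) give a corrected privacy analysis for GLMs.

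The closest work is that of Arora et al. (2022), which builds on Song et al. (2021). In our normalization, their worst-case privacy costs are about $\sqrt m/N$ for Lipschitz losses and $\min\{\sqrt p/N,\,N^{-2/3}\}$ for smooth losses, in addition to a statistical term $1/\sqrt n$. Their lower bound for the squared loss uses orthogonal features and noisy labels. We show that $N^{-2/3}$ persists with exact labels when $p\ge N$, and that a different law holds in lower dimensions.

Asi et al. (2022) study constrained private optimization under interpolation. Without growth assumptions, they prove a lower bound of order $p/N$ for pure privacy. For approximate privacy they prove $\Omega(1/N)$ in one dimension. We know of no stronger earlier bound for noiseless least squares with approximate privacy and unrestricted linear outputs.

Private regression error that shrinks with the label noise is known under distributional or leverage assumptions, when $n$ is at least of order $p$ (Varshney et al., 2022; Brown et al., 2024). Dwork et al. (2024) analyze objective perturbation with the Huber loss for random designs in the proportional regime. We assume only that the features are bounded. Dimension independent rates near $1/N$ are known for classification with a margin (Nguyen et al., 2020; Bassily et al., 2022), and the last row of our table is their regression analogue.

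Several of our tools are borrowed. Lemma 4 is a geometric form of the fingerprinting argument (Bun et al., 2014; Dwork et al., 2015). The view of gradient clipping as a Huber-type surrogate appears in Song et al. (2021). Completing the square in the perturbed objective is from Jain & Thakurta (2014). Comparing two runs through non-expansive updates is standard in stability analysis (Hardt et al., 2016).

## 3. Background and Problem Formulation

**Risk Minimization:** An example is a pair $(x,y)\in\mathbb R^p\times\mathbb R$ with $\|x\|\le1$ and $|y|\le1$. All norms are Euclidean. The risk of $\theta\in\mathbb R^p$ under a distribution $P$ is
$$L_P(\theta)=\mathbb E_{(x,y)\sim P}\,\phi(\langle\theta,x\rangle-y).$$
A loss $\phi$ is *admissible* if it is even and convex, $\phi(0)=0$, $\phi(1/4)>0$ and $\phi(t)=O(e^{|t|})$.

For $\nu\in[0,1]$, let $\mathcal P_\nu$ be the set of distributions for which some $\theta^*$ with $\|\theta^*\|\le1$ satisfies $\mathbb E(\langle\theta^*,x\rangle-y)^2\le\nu$. Thus $\mathcal P_0$ consists of the distributions with exact labels.

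**Definition 1** (Differential privacy (Dwork et al., 2006))**.** *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-private if $\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]+\delta$ for every measurable $E$ and all $n$-example data sets $D,D'$ that differ in one entry.*

We study the minimax risk
$$\mathcal R(\phi,\nu)=\inf_{\mathcal A}\ \sup_{P\in\mathcal P_\nu}\ \mathbb E_{D\sim P^n,\,\mathcal A}\,L_P(\mathcal A(D)),$$
where $\mathcal A$ ranges over all $(\epsilon,\delta)$-private algorithms with output in $\mathbb R^p$. When $\nu=0$, risk and excess risk coincide.

**Assumptions and notation:** Throughout, $0<\epsilon\le1$, $N=n\epsilon\ge1000$ and $0<\delta\le1/n^2$. Hence $\delta/\epsilon\le1/N^2$. We put
$$m=\min(p,N),\qquad \Lambda=\log(4/\delta),\qquad u=\min\{1,\ p(\nu+1/N)\},$$
$$\Psi=\min_{0<r\le1}\{1/r+m\,\phi(r)\}.$$
For $\phi(t)=|t|^q$, the quantity $\Psi$ lies between $m^{1/(q+1)}$ and $2m^{1/(q+1)}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\phi$.

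**Standard tools:** Let $Z$ be an odd, $\sigma$-Lipschitz function of a standard Gaussian vector. Then $\mathbb EZ=0$, and the Gaussian Poincaré and concentration inequalities (Boucheron et al., 2013) give
$$\mathbb EZ^2\le\sigma^2,\qquad \Pr[|Z|>t]\le2e^{-t^2/(2\sigma^2)}.\tag{1}$$
We also use the folklore fact that privacy implies generalization in expectation.

**Lemma 1.** *Run an $(\epsilon,\delta)$-private algorithm on $D\sim P^n$. Let $U$ be the loss of its output on a fresh example, and $V_i$ the loss on the $i$-th training example. Then*
$$\mathbb EU\le\frac en\sum_i\mathbb EV_i+\frac2n\sqrt{\mathbb EU^2}.$$

*Proof.* Exchanging the fresh example with the $i$-th gives $\Pr[U>t]\le e\Pr[V_i>t]+\delta$. By Markov's inequality, $\delta$ can be replaced here by $\min\{\delta,\mathbb EU^2/t^2\}$. The integral of this minimum over $t>0$ is $2\sqrt{\delta\,\mathbb EU^2}$. Integrate and average over $i$. □

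## 4. Lower Bounds for Every Private Linear Predictor

### 4.1. Exact Labels

**Theorem 1.** *For every admissible loss, $\mathcal R(\phi,0)=\Omega(\Psi/N)$.*

The theorem applies to $\phi(t)=\log\cosh t$, which is 1-Lipschitz and twice continuously differentiable, as assumed by Jain & Thakurta (2014).

*Proof Idea:* We rotate a fixed configuration of points at random and give each point mass $1/N$. Each point has a component orthogonal to all the others. Privacy forces the output to treat this component much like a fresh random direction, so their correlation is neither unusually large nor unusually small. The first fact makes a group of correlated points hard to fit without noise. The second makes a group of orthogonal points pay for that noise.

**Lemma 2.** *Let $P'$ be obtained from $P$ by moving mass $1/N$ from one example to another. For every $(\epsilon,\delta)$-private $\mathcal A$ and every event $E$,*
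$$\Pr_{D\sim P^n}[\mathcal A(D)\in E]\le25\sqrt{\Pr_{D'\sim P'^n}[\mathcal A(D')\in E]}+25\delta/\epsilon .$$

*Proof.* Couple $D$ and $D'$ to differ in at most $J\sim\mathrm{Bin}(n,1/N)$ entries. Given both data sets, $J$ applications of Definition 1 yield
$$\Pr[\mathcal A(D)\in E]\le e^{\epsilon J}\big(\Pr[\mathcal A(D')\in E]+\delta/\epsilon\big).$$
Moreover $\mathbb Ee^{2\epsilon J}\le\exp((e^{2\epsilon}-1)/\epsilon)\le\exp(e^2-1)<25^2$. Take expectations and apply Cauchy–Schwarz. □

**Random instances:** Suppose $p\ge16$ and $M\le m/2$. Obtain $x_1,\dots,x_M$ by applying one uniformly random orthogonal matrix to $M$ fixed, linearly independent unit vectors. Let $P$ give mass $1/N$ to each $(x_i,y_i)$. The labels $y_i$ and the placement of the remaining mass are fixed independently of the rotation.

Let $v_i$ be the unit vector along the component of $x_i$ orthogonal to all other $x_j$. Put $d=p-M\ge8$ and
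$$s(\theta)=\operatorname{dist}\big(\theta,\operatorname{span}(x_1,\dots,x_M)\big)/\sqrt d .$$
In the next two lemmas, $\theta=\mathcal A(D)$ for an $(\epsilon,\delta)$-private $\mathcal A$. Probabilities are over the rotation, $D\sim P^n$ and $\mathcal A$.

**Lemma 3.** *For every $i\le M$ and $a>0$,*
$$\Pr\big[|\langle\theta,v_i\rangle|>a\,s(\theta)\big]\le75/a^2+25\delta/\epsilon,\tag{2}$$
$$\Pr\big[|\langle\theta,v_i\rangle|<a\,s(\theta)\big]\le25\sqrt a+25\delta/\epsilon.\tag{3}$$

*Proof.* Move the mass $1/N$ at $(x_i,y_i)$ to $(0,0)$, and let $\theta'$ be the output on a sample from the resulting distribution. Condition on the vectors $x_j$ with $j\ne i$, and let $W$ be the orthogonal complement of their span. Then $\dim W=d+1$, and $v_i$ is uniform on the unit sphere of $W$, independently of $\theta'$.

Write $\theta'_W$ for the projection of $\theta'$ on $W$. Then
$$d\,s(\theta')^2=\|\theta'_W\|^2-\langle\theta',v_i\rangle^2 .$$
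If $\theta'_W=0$, neither strict inequality in (2) and (3) holds for $\theta'$. Otherwise $\langle\theta',v_i\rangle/s(\theta')$ has the law of
$$Z=g_0\Big/\sqrt{(g_1^2+\dots+g_d^2)/d},$$
where the $g_j$ are independent standard Gaussians.

Since $\mathbb EZ^4=3d^2/((d-2)(d-4))\le8$, we have $\Pr[|Z|>a]\le8/a^4$. The denominator of $Z$ has mean at most one, so conditioning on it gives $\Pr[|Z|<a]\le a$. Apply Lemma 2 for each fixed rotation, and average using the concavity of the square root. □

Call $x_1,\dots,x_k$ *anchors* if they have pairwise inner products $1/2$, have labels $1/2$, and are orthogonal to $x_{k+1},\dots,x_M$. Such unit vectors exist, since their Gram matrix is positive definite. The vector
$$\theta^*=\frac{x_1+\dots+x_k}{k+1}\tag{4}$$
labels every anchor exactly, and $\|\theta^*\|^2=k/(2k+2)<1$.

**Lemma 4.** *If $x_1,\dots,x_k$ are anchors, then with probability at least $7/8$,*
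$$s(\theta)>\frac1{800k}\qquad\text{or}\qquad L_P(\theta)\ge\frac kN\,\phi(1/4).$$

*Proof.* For $i\le k$, consider $x_i-\frac1k\sum_{j\le k,\,j\ne i}x_j$. Its inner product with any other anchor is $\frac12-\frac1k\big(1+\frac{k-2}2\big)=0$, and it is orthogonal to $x_{k+1},\dots,x_M$. It therefore equals $\rho v_i$, where $\rho^2=(k+1)/(2k)\le1$. Summing over $i$ gives
$$\bar x:=\frac1k\sum_{i\le k}x_i=\rho\sum_{i\le k}v_i.\tag{5}$$

Let $Y_i=|\langle\theta,v_i\rangle|/s(\theta)\in[0,\infty]$, with $0/0=0$. Integrating (2) gives
$$\mathbb E\min(Y_i,200k)\le2\sqrt{75}+200k\cdot25\delta/\epsilon .$$
If $\sum_{i\le k}Y_i\ge200k$, the same holds for the sum of the truncated variables. By Markov's inequality, this has probability at most $0.09+25k\delta/\epsilon\le0.09+25/N<1/8$.

Outside this event, (5) gives $\langle\theta,\bar x\rangle\le200k\,s(\theta)$. If also $s(\theta)\le1/(800k)$, the average residual on the anchors is at most $-1/4$. By Jensen's inequality, their average loss is then at least $\phi(1/4)$. □

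*Proof of Theorem 1.* We first show that $\mathcal R(\phi,0)=\Omega(1/N)$. Let $P_\pm$ put mass $1/N$ on $(e_1,\pm1/2)$ and the rest on $(0,0)$. If the event $\theta_1\ge0$ has probability below $10^{-4}$ under $P_-$, then by Lemma 2 it has probability below $1/2$ under $P_+$. So one of the two expected risks is at least $10^{-4}\phi(1/2)/N$.

Now put $c_0=10^{-9}$, $c_1=c_0/(2+2\phi(1))$ and $k=\lfloor c_1\Psi\rfloor$. If $k=0$, then $\Psi=O(1)$ and we are done. Suppose $k\ge1$.

Taking $r=m^{-1/2}$ and using convexity shows that $\Psi\le(1+\phi(1))\sqrt m$. Hence $1\le k\le c_0\sqrt m$, so $m\ge10^{18}$ and $k\le m/4$. Taking $r=c_0/k$ shows that
$$m\,\phi(c_0/k)\ge\Psi-k/c_0\ge\Psi/2.\tag{6}$$

Use $k$ anchors and $\lfloor m/4\rfloor$ *probes*. The probes are orthonormal, are orthogonal to the anchors, and have label $0$. Put the remaining mass on $(0,0)$. By (4), $P\in\mathcal P_0$ for every rotation.

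For a probe we have $v_i=x_i$. By (3), it satisfies $|\langle\theta,x_i\rangle|<10^{-6}s(\theta)$ with probability at most $1/16$. So with probability at least $7/8$, at least half of the probes have a residual of magnitude at least $10^{-6}s(\theta)$. Combining this with Lemma 4, with probability at least $3/4$,
$$L_P(\theta)\ge\frac1N\min\Big\{k\,\phi(1/4),\ \frac m{10}\,\phi(c_0/k)\Big\}.$$
The right side is $\Omega(\Psi/N)$, by (6) and $k\ge c_1\Psi/2$. The expected risk is therefore $\Omega(\Psi/N)$ on average over rotations, and hence for some rotation. □

### 4.2. Small Label Noise

With exact labels, the probes had to be rare and hidden. When a little noise is allowed, they can be frequent and publicly known.

**Theorem 2.** *For $\phi(t)=t^2$ and every $\nu\in[0,1]$, $\ \mathcal R(\phi,\nu)=\Omega(\nu+u^{1/3}N^{-2/3})$.*

*Proof.* The point mass at $(0,\sqrt\nu)$ gives the lower bound $\nu$. Theorem 1 gives $\Omega(m^{1/3}/N)$.

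Put $\omega=\min(1/2,p\nu)$ and $K=(\omega N)^{1/3}$. Since $u\le2\omega+m/N$, it remains to prove a lower bound of $\Omega(K/N)$. If $K<16$, this follows from Theorem 1. If $K>p$, then $K^3\le p\nu N$ gives $K\le K^2\le\nu N$, and the bound $\nu$ suffices.

Suppose then that $16\le K\le p$. Use $M=k=\lfloor K/2\rfloor$ anchors. Add mass $\omega/p$ at $(e_j,0)$ for each $j\le p$, and put the rest on $(0,0)$. The vector (4) has risk at most $\omega/p\le\nu$, so $P\in\mathcal P_\nu$.

Since $d\ge p/2$, every $\theta$ satisfies $L_P(\theta)\ge\omega\|\theta\|^2/p\ge\omega s(\theta)^2/2$. Lemma 4 now gives expected risk $\Omega(\min\{k/N,\ \omega/k^2\})=\Omega(K/N)$ for some rotation. □

## 5. Algorithms That Attain the Lower Bounds

### 5.1. Output Perturbation

We first show that the simplest dimension independent method does not attain them.

**Theorem 3.** *Let $\phi(t)=t^2$. Let $\mathcal A(D)=f(D)+b$, where $f$ is any deterministic map, $b\sim\mathcal N(0,\sigma^2I_p)$, and $\sigma>0$ does not depend on $D$. If $\mathcal A$ is $(\epsilon,\delta)$-private, then its expected risk on some $P\in\mathcal P_0$ is at least $N^{-2/3}/8$. This holds for every $p\ge1$.*

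*Proof.* On the point mass at $(e_1,0)$, the expected risk is at least $\sigma^2$. So assume $\sigma<N^{-1/3}$.

Suppose that the first coordinates satisfy $f_1(D)-f_1(D')=\gamma\sigma\ge0$ for neighboring data sets. Let $\Phi$ be the standard normal distribution function. Privacy for the event $\theta_1\ge f_1(D')+\sigma$ gives
$$\Phi(\gamma-1)\le e^\epsilon\Phi(-1)+\delta\le\Phi(-1)+0.28\epsilon<1/2.$$
The normal density exceeds $0.24$ on $[-1,0]$, so $\gamma\le2\epsilon$. Thus changing one example changes $f_1$ by at most $2\sigma\epsilon$.

Let $P_\pm$ put mass $\omega=N^{-2/3}/2$ on $(e_1,\pm1)$ and the rest on $(0,0)$. Coupled samples differ in $n\omega$ entries on average. Hence the two means of $\theta_1$ differ by at most $2\sigma N\omega\le1$. One of them is at distance at least $1/2$ from its target, and the corresponding expected risk is at least $\omega/4$. □

### 5.2. Objective Perturbation

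For $G>0$, let $h(t)=G^2\log\cosh(t/G)$ and $\psi(t)=h'(t)=G\tanh(t/G)$. Then $|\psi|\le G$ and $0\le\psi'\le1$. The algorithm outputs the exact minimizer
$$\theta_{priv}=\arg\min_{\theta\in\mathbb R^p}\ \sum_{i=1}^nh(\langle\theta,x_i\rangle-y_i)+\frac\lambda2\|\theta\|^2+\langle b,\theta\rangle,\qquad b\sim\mathcal N(0,\lambda^2\sigma^2I_p),\tag{7}$$
with parameters
$$\lambda=n\nu+\frac{12\Lambda}\epsilon,\qquad \sigma=(uN)^{-1/3}\le1,\qquad G=\frac{\sigma\lambda\epsilon}{8\sqrt\Lambda}.$$

**Theorem 4.** *Algorithm (7) is $(\epsilon,\delta)$-private on all data sets. For $\phi(t)=t^2$ and every $P\in\mathcal P_\nu$,*
$$\mathbb E\,L_P(\theta_{priv})=O\big(\nu+\Lambda\,u^{1/3}N^{-2/3}\big).$$

*Proof Idea:* Converting a bound on the surrogate loss into a bound on the squared loss costs a factor of about $1/G$. To get the cube root, we must avoid paying this factor on the part of the error that grows with $p$. We therefore compare the algorithm with a *shadow* run that has the same Gaussian noise, exact labels, and a regularizer centered at $\theta^*$. By symmetry, the shadow's residuals are centered, and with high probability they stay in the range where $h$ is nearly quadratic. Only the difference between the runs pays the factor $1/G$, and our bound on that difference does not involve $p$.

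*Proof of Theorem 4.* **Privacy.** This is the usual change of variables. The optimality condition defines a diffeomorphism
$$\theta\mapsto b_D(\theta)=-\lambda\theta-\sum_i\psi(\langle\theta,x_i\rangle-y_i)x_i .$$
The output density at $\theta$ is the Gaussian density at $b_D(\theta)$ times $\det\big(\lambda I+\sum_i\psi'(\langle\theta,x_i\rangle-y_i)x_ix_i^\top\big)$.

Let $D'$ replace $(x,y)$ by $(x',y')$. Each of the two matrices is a common matrix $\succeq\lambda I$ plus a positive semidefinite term of rank and norm at most one. So the ratio of the determinants is at most $1+1/\lambda\le e^{\epsilon/2}$.

Put $\tau=\lambda\sigma=8G\sqrt\Lambda/\epsilon$ and $b=b_D(\theta)$. The logarithm of the ratio of the Gaussian densities is at most
$$\big(G|\langle b,x\rangle|+G|\langle b,x'\rangle|+2G^2\big)/\tau^2 .$$
With probability at least $1-\delta$ under $D$, both inner products have magnitude at most $\tau\sqrt{2\Lambda}$. The display is then at most $\sqrt2\,\epsilon/4+\epsilon^2/(32\Lambda)\le\epsilon/2$. This proves privacy.

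**The shadow run.** Put $\xi=-b/\lambda\sim\mathcal N(0,\sigma^2I_p)$, and define
$$w^\circ=\arg\min_w\ \sum_ih(\langle w,x_i\rangle)+\frac\lambda2\|w-\xi\|^2,\qquad R_i^\circ=\langle w^\circ,x_i\rangle .$$
For fixed data, $\xi\mapsto w^\circ$ is the proximal map of an even convex function. It is therefore odd and 1-Lipschitz, and (1) applies to $\langle w^\circ,x\rangle$ whenever $\|x\|\le1$. Since $G/\sigma\ge\sqrt{2\Lambda}$, the event $E_i=\{|R_i^\circ|\le G\}$ fails with probability at most $\delta$.

The optimality condition gives
$$\sum_i\psi(R_i^\circ)R_i^\circ=\lambda\langle\xi-w^\circ,w^\circ\rangle\le\lambda\|\xi\|^2/4 .$$
Every summand is non-negative, and on $E_i$ the $i$-th is at least $\frac34(R_i^\circ)^2$. Together with (1), this yields
$$\frac1n\sum_i\mathbb E\big[(R_i^\circ)^2\mathbf 1_{E_i}\big]\le\sigma^2\min(1,p\lambda/n)\le12\Lambda\sigma^2u.\tag{8}$$

**The difference between the runs.** Define
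$$R_i=\langle\theta_{priv},x_i\rangle-y_i,\qquad \zeta_i=\langle\theta^*,x_i\rangle-y_i,\qquad z=\theta_{priv}-\theta^*-w^\circ,$$
$$\Delta_i=R_i-R_i^\circ=\langle z,x_i\rangle+\zeta_i,\qquad a_i=\psi(R_i)-\psi(R_i^\circ).$$
Subtracting the two optimality conditions gives $\sum_ia_ix_i+\lambda(z+\theta^*)=0$. Taking the inner product with $z$,
$$\sum_ia_i\Delta_i+\lambda\|z\|^2=\sum_ia_i\zeta_i-\lambda\langle\theta^*,z\rangle .$$
Since $0\le\psi'\le1$, we have $a_i^2\le a_i\Delta_i$, and so $a_i\zeta_i\le(a_i\Delta_i+\zeta_i^2)/2$. Also $|\langle\theta^*,z\rangle|\le(1+\|z\|^2)/2$. Hence
$$\sum_ia_i\Delta_i+\lambda\|z\|^2\le\lambda Q,\qquad\text{where } Q=1+\frac1\lambda\sum_i\zeta_i^2.\tag{9}$$
The $\zeta_i^2$ are independent, at most $4$, and have mean at most $\nu\le\lambda/n$. Thus $\mathbb EQ^2\le4+4/\lambda\le5$. By (9), $|\Delta_i|\le\|z\|+2\le3\sqrt Q$.

On $[-2G,2G]$ we have $\psi'\ge1/15$. So on $E_i$, $a_i\Delta_i\ge|\Delta_i|\min(|\Delta_i|,G)/15$. It follows that $\sum_i\Delta_i^2\mathbf 1_{E_i}\le15\lambda Q(1+3\sqrt Q/G)$, and therefore
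$$\frac1n\sum_i\mathbb E\big[\Delta_i^2\mathbf 1_{E_i}\big]=O\Big(\frac\lambda n+\frac\lambda{nG}\Big)=O\Big(\nu+\frac\Lambda N+\frac{\sqrt\Lambda}{\sigma N}\Big).\tag{10}$$

**Population risk.** On a training example or a fresh one, the residual has magnitude at most $3\sqrt Q+|\langle w^\circ,x\rangle|$. Its fourth moment is therefore $O(1)$. By Cauchy–Schwarz, $\mathbb E[R_i^2\mathbf 1_{E_i^c}]=O(\sqrt\delta)=O(1/n)$. Using $R_i^2\le2(R_i^\circ)^2+2\Delta_i^2$ with (8), (10) and Lemma 1, we obtain
$$\mathbb E\,L_P(\theta_{priv})=O\Big(\nu+\frac\Lambda N+\frac{\sqrt\Lambda}{\sigma N}+\Lambda\sigma^2u\Big).$$
Finally, $1/(\sigma N)=\sigma^2u=u^{1/3}N^{-2/3}\ge1/N$. □

### 5.3. Every Admissible Loss

A loss that is sharper than quadratic is sensitive to many tiny residuals. To control these, we add a nearly non-smooth term to the surrogate and replace (7) by noisy gradient descent.

Let $r$ attain the minimum that defines $\Psi$, and let $\operatorname{clip}$ denote truncation to $[-1,1]$. In this subsection, set
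$$\psi(t)=\tfrac12\operatorname{clip}(nt)+\tfrac12\operatorname{clip}(t/r),\qquad \sigma=\frac r{\sqrt{8\Lambda}},\qquad \lambda=\frac{4\sqrt\Lambda}{\sigma\epsilon}\ge1,$$
and let $T=\lceil n(n+1/r)\rceil=O(n^2)$ and $\eta=1/(\lambda T)$. Starting from $\theta_0=0$, iterate
$$\theta_{t+1}=\theta_t-\eta\sum_i\psi(\langle\theta_t,x_i\rangle-y_i)x_i+\xi_t,\tag{11}$$
with independent $\xi_t\sim\mathcal N(0,\sigma^2I_p/T)$. Output $\theta_{priv}=\theta_t$ for a uniformly random $t\in\{0,\dots,T-1\}$. The algorithm depends on $\phi$ only through the number $r$.

**Theorem 5.** *Algorithm (11) is $(\epsilon,\delta)$-private on all data sets. For every admissible loss and every $P\in\mathcal P_0$,*
$$\mathbb E\,L_P(\theta_{priv})=O\Big(\frac{\Lambda/r+m\,\phi(r)}N\Big)=O(\Lambda\Psi/N).$$

*Proof.* **Privacy.** By Bun & Steinke (2016), $T$ adaptive Gaussian mechanisms with sensitivity $\Delta$ and variance $v$ are together $(\rho+2\sqrt{\rho\log(1/\delta)},\,\delta)$-private, where $\rho=T\Delta^2/(2v)$. Here $\Delta=2\eta$ and $v=\sigma^2/T$. So $\rho=\epsilon^2/(8\Lambda)$, and the first privacy parameter is at most $\epsilon$.

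**Two energy bounds.** Put $w_t=\theta_t-\theta^*$ and $g(w)=\sum_i\psi(\langle w,x_i\rangle)x_i$. Since the labels are exact,
$$w_{t+1}=S(w_t)+\xi_t,\qquad\text{where } S(w)=w-\eta g(w).$$
The map $g$ is odd and $T$-Lipschitz, and it is the gradient of a convex function. Hence it is co-coercive: $\|g(w)-g(w')\|^2\le T\langle g(w)-g(w'),w-w'\rangle$. As $\eta\le1/T$, this gives
$$\|S(w)-S(w')\|^2\le\|w-w'\|^2-\eta\langle g(w)-g(w'),w-w'\rangle.\tag{12}$$
In particular, $S$ is 1-Lipschitz.

Define a shadow run by $w_0^\circ=0$ and $w_{t+1}^\circ=S(w_t^\circ)+\xi_t$. Then $\|w_t-w_t^\circ\|\le\|\theta^*\|\le1$ for all $t$. For $t\le T$, the vector $w_t^\circ$ is an odd, $\sqrt T$-Lipschitz function of $(\xi_0,\dots,\xi_{T-1})$. Thus (1) applies to $\langle w_t^\circ,x\rangle$, with parameter $\sigma$, whenever $\|x\|\le1$.

Draw $t$ and $i$ uniformly, and put $R=\langle w_t,x_i\rangle$ and $R^\circ=\langle w_t^\circ,x_i\rangle$. Applying (12) to the pair $(w_t,w_t^\circ)$ and summing over $t$ gives
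$$\mathbb E\big[(\psi(R)-\psi(R^\circ))(R-R^\circ)\big]\le\lambda/n.\tag{13}$$
Now apply (12) to the pair $(w_t,0)$. Each noise step adds $p\sigma^2/T$ to the expected squared norm, so summing gives
$$\mathbb E[\psi(R)R]\le\lambda(1+p\sigma^2)/n.\tag{14}$$
We split $\mathbb E\,\phi(R)$ into three parts.

**Small residuals: $|R|\le r$.** We have $|R|\le2\psi(R)R+1/n$ and $\lambda\sigma^2=\sqrt2\,r/\epsilon$. So (14) gives $\mathbb E|R|\le3\lambda/n+3pr/N$. On this part, $\phi(R)\le\phi(r)$, and by convexity $\phi(R)\le|R|\phi(r)/r$. Since $\phi(r)/r\le\phi(1)$, the contribution is at most
$$3\phi(1)\lambda/n+3\phi(r)\min(1,p/N).$$

**Large residuals: $|R|>r$ and $|R^\circ|\le r/2$.** Here $|\psi(R)-\psi(R^\circ)|\ge1/4$ and $|R-R^\circ|\ge|R|/2$. The integrand of (13), which is always non-negative, is therefore at least $|R|/8$. Also $|R|\le1+|R^\circ|\le2$, so $\phi(R)\le\phi(2)|R|/2$. The contribution is at most $4\phi(2)\lambda/n$.

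**The remainder: $|R|>r$ and $|R^\circ|>r/2$.** By (1), this event has probability at most $\delta$. The bound $|R|\le1+|R^\circ|$, the growth condition and (1) give $\mathbb E\,\phi(R)^2=O(1)$. By Cauchy–Schwarz, the contribution is $O(1/n)$.

The same second moment bound holds on a fresh example, so Lemma 1 applies. Since $\lambda/n=O(\Lambda/(rN))$ and $\min(1,p/N)=m/N$, the theorem follows. □

## 6. Discussion

For the squared loss, the non-private guarantee $O(\nu+1/n)$ has no dimension independent analogue for private linear predictors. By Theorems 2 and 4, risk of order $\nu$ is attainable precisely when $\nu$ is at least about $\min\{\sqrt p/N,\,N^{-2/3}\}$, up to logarithmic factors.

Our results have three limitations. The lower bounds concern linear predictors, which are the outputs considered by Jain & Thakurta (2014), and say nothing about other prediction rules. A factor $O(\log(1/\delta))$ separates the upper and lower bounds. Finally, we determine the dependence on the label noise only for the squared loss, and Algorithm (7) is given a bound on that noise.
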